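\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\mut}{\widetilde{\mu}}
\newcommand{\muu}{\overline{\mu}}
\newcommand{\mul}{\underline{\mu}}
\newcommand{\pto}{\overset{p}{\to}}

\title{A Single-Threshold Proof of Consistency for\\ Sensitivity Bounds on Continuous-Valued Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dose-response curves estimated from observational data can be biased by confounders that were never measured.
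The continuous marginal sensitivity model of Jesson et al.\ (2022) replaces each point estimate with an interval, and their main theorem states that a Monte Carlo estimator of this interval is consistent.
Its proof uses infinite-dimensional linear programming duality, an exchange of a limit with an optimization, and an earlier consistency proof for binary treatments.
Here, we give a self-contained proof from one algebraic identity.
The identity reduces the error in an endpoint to the error in the fitted mean and the error in the average of one fixed function.
The original proof relies on bounded outcomes, although its statement does not say so.
Ours covers that case and every other case in which the conclusion is true: we identify the necessary and sufficient tail condition, and give a Gaussian mixture that violates it.
\end{abstract}

\section{Introduction}

When a dose, a price, or a level of pollution cannot be randomized, its effect has to be inferred from data that may be confounded.
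Sensitivity analysis reports the range of effects compatible with a stated amount of confounding.
Jesson et al.\ \cite{jesson22} extend the marginal sensitivity model \cite{tan06} to continuous treatments, and estimate this range by sampling from a fitted outcome density and optimizing a ratio over step functions.
Their Theorem~1 says that the estimated endpoints converge in probability to the population endpoints.

The difficulty is that each endpoint is the optimum of a ratio whose numerator, denominator, and optimizer all change with the data.
The proof in \cite{jesson22} has three stages.
A Charnes--Cooper transformation, a dual linear program, and complementary slackness show that step functions are optimal.
The law of large numbers is then passed through the optimization over steps.
Finally, the limit in the sample size is deferred to the proof of Theorem~1 of \cite{jesson21}.

We replace these stages by one comparison.
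We subtract the \emph{true} endpoint from the ratio, in the manner of Dinkelbach \cite{dinkelbach67}.
The resulting numerator is maximized by the same step function under every distribution, and the denominator stays between two constants.
It therefore suffices to show that a single sample average converges.
No duality, uniform convergence, or convergence of optimizers is needed.
For bounded outcomes, which is the case treated by the original proof, the entire argument consists of Appendix~\ref{app:threshold} and the first half of Appendix~\ref{app:theorem}.
The rest of the paper settles what happens for unbounded outcomes.

\section{Problem Setting}

Fix a covariate value $\x$, a treatment level $t$, and a sensitivity parameter $\Lambda\ge 1$, and put $a=\Lambda^2-1$.
If $(\x,t)$ is one of the observed points, all probabilities are conditional on it.
Let $P$ be the law of the outcome $Y$ given $\X=\x$ and $T=t$.
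It is concentrated on a Borel set $\Ycal\subseteq\R$, and has density $p$ and finite mean $\mut$.

From $n$ observations we obtain a fitted probability density $p_n=p(\cdot\mid t,\x,\boldsymbol{\theta}_n)$ on $\R$, with law $P_n$, and a fitted mean $\mut_n$.
We do not require $\mut_n$ to be the mean of $P_n$.
Given the fit, $y_1,y_2,\dots$ are independent draws from $P_n$, and $I=I_{n,m}$ is the empirical distribution of the first $m$ draws.
The symbols $\Pr$, $\E$, and $\pto$ refer to the fit and the draws together.

For a distribution $Q$ on $\R$ we write $Q[f]=\int_\Ycal f\,dQ$.
Thus a draw outside $\Ycal$ receives no weight, which matches the integrals in the proof in \cite{jesson22}.
To retain all draws, take $\Ycal=\R$; this does not alter the population bounds below.
Finally, $z_+=\max\{z,0\}$, and $H(z)=\mathbf{1}\{z\ge0\}$.

\section{Methods}

Let $\Wcal$ be the set of measurable weights $w:\Ycal\to[0,1]$.
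For a number $c$ and a distribution $Q$ with $Q[|y|]<\infty$, define
\begin{equation}
    \label{eq:R}
    R(w;c,Q)=c+\frac{a\,Q[w(y)(y-c)]}{1+a\,Q[w]}=\frac{c+a\,Q[w(y)\,y]}{1+a\,Q[w]}.
\end{equation}
This is the objective of \cite{jesson22}, with numerator and denominator multiplied by $a$ so that $\Lambda=1$ is included.
Their bounds on the conditional average potential outcome, and their estimators of these bounds, are
\begin{align}
    \mul&=\inf_{w\in\Wcal}R(w;\mut,P),
    &\muu&=\sup_{w\in\Wcal}R(w;\mut,P),
    \label{eq:bounds}\\
    \mul_{n,m}&=\inf_{s\in\Ycal}R\big(H(s-y);\mut_n,I\big),
    &\muu_{n,m}&=\sup_{s\in\Ycal}R\big(H(y-s);\mut_n,I\big).
    \label{eq:estimators}
\end{align}
The reflection $y\mapsto-y$ exchanges the lower and upper problems, so we work with the upper one.

\subsection{Interval Error at a Single Threshold}

Our first result is deterministic. It removes the optimization from the estimation error.

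\begin{proposition}
    \label{prop:error}
    The bound $\muu$ is finite, and the function $h(y)=(y-\muu)_+$ satisfies $P[h]>0$.
    Whenever $I[h]>0$, the error $\muu_{n,m}-\muu$ lies between $\Delta_{n,m}/\Lambda^2$ and $\Delta_{n,m}$, where
    \begin{equation}
        \label{eq:Delta}
        \Delta_{n,m}=(\mut_n-\mut)+a\,\big(I[h]-P[h]\big).
    \end{equation}
\end{proposition}
\noindent The proof is in Appendix~\ref{app:threshold}. Note that $h$ depends on neither the fit nor the draws.

\subsection{Consistency of the Interval Estimator}

We use two hypotheses from \cite[Theorem~1]{jesson22}.
\begin{itemize}
    \item[(A1)] $p_n$ converges in measure to $p$: for each $\epsilon>0$, $P\{y:|p_n(y)-p(y)|>\epsilon\}\pto0$.
    \item[(A2)] $\mut_n\pto\mut$.
\end{itemize}
Since $P$ has a density, convergence in Lebesgue measure implies (A1), whether it holds almost surely or in probability.
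We will not need the remaining hypotheses of \cite{jesson22}, namely that $(\x,t)$ is observed and that the complete propensity density $p(t\mid y_t,\x)$ is bounded away from zero.

\begin{theorem}
    \label{th:main}
    Assume \textup{(A1)} and \textup{(A2)}. If $\Ycal$ is bounded, then
    \[
        \mul_{n,m}\pto\mul\quad\text{and}\quad\muu_{n,m}\pto\muu
    \]
    as $n,m\to\infty$, with no restriction on their relative rates.
    The same holds for arbitrary $\Ycal$ if
    \begin{equation}
        \label{eq:tail}
        \lim_{K\to\infty}\limsup_{n\to\infty}\,\Pr\big(P_n[(|y|-K)_+]>\epsilon\big)=0\quad\text{for every }\epsilon>0. \tag{T}
    \end{equation}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:theorem}.
The joint limit implies the iterated limit taken in \cite{jesson22}, in which $m\to\infty$ first:
\begin{equation}
    \label{eq:iterated}
    \lim_{n\to\infty}\limsup_{m\to\infty}\,\Pr\big(|\mul_{n,m}-\mul|+|\muu_{n,m}-\muu|>\epsilon\big)=0\quad\text{for every }\epsilon>0.
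\end{equation}

\textbf{Remark.}
The statement in \cite{jesson22} mentions neither boundedness nor \eqref{eq:tail}.
Its proof uses boundedness twice: in its step-function lemma, and through \cite[Theorem~1]{jesson21}, where it is an explicit assumption.
With no condition on the tails the statement is false (Section~\ref{sec:synthetic}).
The next result shows that Theorem~\ref{th:main} covers every case in which the statement is true, apart from the trivial case $\Lambda=1$, where both estimators equal $\mut_n$ and (A2) is already the conclusion.

\begin{proposition}
    \label{prop:necessary}
    Assume \textup{(A1)}, \textup{(A2)}, and $\Lambda>1$. Then \eqref{eq:iterated} implies \eqref{eq:tail}.
\end{proposition}
\noindent The proof is in Appendix~\ref{app:necessary}. Theorem~\ref{th:main} does not depend on it.

\section{Related Works}

\textbf{Consistency of Sensitivity Intervals.}
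Kallus, Mao, and Zhou \cite{kallus19} prove consistency of a kernel interval estimator for binary treatments and bounded outcomes.
They use semi-infinite duality to restrict to monotone weights, and then prove uniform convergence over those weights.
The analyses in \cite{jesson21,jesson22} build on theirs.
Later work \cite{dorn23,frauen23} shows that bounds of this form are conservative for the marginal sensitivity model and derives sharp ones.
Our subject is the estimation of the bounds \eqref{eq:bounds}, and we make no claim that they are sharp.

\textbf{Expectiles.}
Equation~\eqref{eq:root} below identifies $\muu$ as the expectile \cite{newey87} of $P$ at level $\Lambda^2/(1+\Lambda^2)$.
This description of a worst-case weighted mean is known.
It is the dual representation of expectiles in \cite{bellini14}, and it appears for Rosenbaum's sensitivity model in \cite[Lemma~2.2]{yadlowsky22} and, with continuous treatments, in \cite[Theorem~1]{dalal25}.
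Expectiles are Lipschitz in the Wasserstein distance \cite{bellini14}, and \cite{holzmann16} proves consistency of sample expectiles from the monotonicity of their estimating equation.
These results suggest the shortest other route to Theorem~\ref{th:main} that we know.
That route needs the representation, a separate stability argument for the root, and a correction because $\mut_n$ is not the mean of the draws.
Lemma~\ref{lem:compare} does all three jobs at once, and we never have to show that the estimator solves an equation.

\textbf{Fractional Programming.}
Subtracting a trial value from a ratio and maximizing the numerator is the method of Dinkelbach \cite{dinkelbach67}.
Schaible \cite{schaible76} derives error estimates for that method, and Lemma~\ref{lem:compare} is an elementary estimate of the same kind.
The passage from densities to bounded integrals is Scheff\'e's argument \cite{scheffe47}, and the truncation step is standard.
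Our contribution is the proof obtained by using the population bound as the trial value in both the population and the Monte Carlo problem, together with the exact tail condition that this reveals.
None of the results cited in this section is assumed in the proofs.

\section{Examples}

We first show that \eqref{eq:tail} can fail within the Gaussian mixture family used in \cite{jesson22}, and then give two ways to verify it.

\subsection{Synthetic}
\label{sec:synthetic}

Let $T$ be uniform on $[0,1]$ and independent of $\X$, and let all potential outcomes equal one standard normal variable independent of $(\X,T)$.
Then $\Ycal=\R$, $p$ is the standard normal density $\varphi$, and the complete propensity density equals $1$.
For $n\ge2$ take
\[
    p_n(y)=\Big(1-\frac2n\Big)\varphi(y)+\frac1n\,\varphi(y-n)+\frac1n\,\varphi(y+n),
\]
and let $\mut_n=0$ be its mean.
The densities converge uniformly and the mean is exact, so every hypothesis printed in \cite[Theorem~1]{jesson22} holds.
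However, $P_n[h]\to P[h]+1$.
Letting $m\to\infty$ and then $n\to\infty$, we get $\Delta_{n,m}\to a$.
By Proposition~\ref{prop:error}, the upper estimate exceeds $\muu$ by at least $1-\Lambda^{-2}$ in the limit.
It is therefore inconsistent for every $\Lambda>1$.

\subsection{Checking the Tail Condition}

\textbf{Gaussian mixtures.}
Since $(|y|-K)_+\le y^2/(4K)$, condition \eqref{eq:tail} holds whenever $P_n[y^2]$ is bounded in probability.
For a mixture with weights $\pi_j$, means $\mu_j$, and variances $\sigma_j^2$, it suffices that $\sum_j\pi_j(\mu_j^2+\sigma_j^2)$ be bounded in probability.

\textbf{Nonnegative outcomes.}
If $\Ycal\subseteq[0,\infty)$ and $\mut_n=P_n[y]$, then \eqref{eq:tail} follows from (A1) and (A2).
Indeed, by \eqref{eq:bounded} below,
\[
    P_n[(y-K)_+]=\mut_n-P_n[\min\{y,K\}]\pto P[(y-K)_+],
\]
and the limit tends to zero as $K\to\infty$.

\appendix

\section{Comparison at a single threshold}
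\label{app:threshold}

\begin{lemma}
    \label{lem:compare}
    Let $c,\gamma\in\R$ and $Q[|y|]<\infty$.
    Suppose that $\Vcal\subseteq\Wcal$ contains a weight equal to $H(y-\gamma)$ for $Q$-almost every $y\in\Ycal$.
    Then $\sup_{w\in\Vcal}R(w;c,Q)-\gamma$ lies between $\Delta/\Lambda^2$ and $\Delta$, where $\Delta=c-\gamma+a\,Q[(y-\gamma)_+]$.
\end{lemma}

\begin{proof}
    By \eqref{eq:R},
    \[
        R(w;c,Q)-\gamma=\frac{c-\gamma+a\,Q[w(y)(y-\gamma)]}{1+a\,Q[w]}.
    \]
    The denominator lies in $[1,\Lambda^2]$.
    The numerator is at most $\Delta$, with equality for $w=H(y-\gamma)$.
    So every weight gives at most $\max\{\Delta,\Delta/\Lambda^2\}$, and this weight gives at least $\min\{\Delta,\Delta/\Lambda^2\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
    By \eqref{eq:R}, $|\muu|\le|\mut|+aP[|y|]<\infty$.
    We apply Lemma~\ref{lem:compare} twice, both times with $\gamma=\muu$.

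    First take $(c,Q,\Vcal)=(\mut,P,\Wcal)$.
    The supremum equals $\gamma$, which forces $\Delta=0$. That is,
    \begin{equation}
        \label{eq:root}
        \muu=\mut+aP[h].
    \end{equation}
    If $P[h]$ were zero, then $Y\le\muu=\mut$ almost surely under $P$, so $Y$ would be constant.
    As $P$ has a density, $P[h]>0$.

    Next take $(c,Q)=(\mut_n,I)$ and $\Vcal=\{H(y-s):s\in\Ycal\}$.
    If $I[h]>0$, some draw lies in $\Ycal\cap[\gamma,\infty)$.
    With $s$ the smallest such draw, $H(y-s)=H(y-\gamma)$ at every draw in $\Ycal$.
    So the lemma applies, with $\Delta=\mut_n-\muu+aI[h]$, and this equals $\Delta_{n,m}$ by \eqref{eq:root}.
\end{proof}

\section{Theorem \ref{th:main}}
\label{app:theorem}

\begin{proof}
    The hypotheses are invariant under reflection, so we treat the upper bound.
    It is enough to show that
    \begin{equation}
        \label{eq:goal}
        I[h]\pto P[h].
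    \end{equation}
    Indeed, \eqref{eq:goal} gives $\Pr(I[h]>0)\to1$ and, with (A2), $\Delta_{n,m}\pto0$. Proposition~\ref{prop:error} then gives $\muu_{n,m}\pto\muu$.

    \emph{Bounded outcomes.}
    Let $\delta_n=\int_\R(p-p_n)_+\,dy$, which equals $\int_\R(p_n-p)_+\,dy$ because both densities integrate to one.
    For each $\epsilon>0$,
    \[
        \delta_n\le\int_\R\min\{p,\epsilon\}\,dy+P\{y:|p_n(y)-p(y)|>\epsilon\}.
    \]
    The integral tends to zero with $\epsilon$ by dominated convergence, so (A1) gives $\delta_n\pto0$.
    For any measurable $g:\Ycal\to[0,K]$,
    \begin{equation}
        \label{eq:bounded}
        \big|P_n[g]-P[g]\big|\le K\delta_n
        \qquad\text{and}\qquad
        \E\big(I[g]-P_n[g]\big)^2\le K^2/m,
    \end{equation}
    the latter because the draws are independent given the fit.
    By Chebyshev's inequality, $I[g]\pto P[g]$ as $n,m\to\infty$.
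    If $\Ycal$ is bounded, we may take $g=h$, and the proof is complete.

    \emph{Unbounded outcomes.}
    Write $h=\min\{h,K\}+r_K$, where $K>0$ and $r_K(y)=(y-\muu-K)_+$.
    Fix $\epsilon,\eta>0$.
    Since $P[|y|]<\infty$ and \eqref{eq:tail} holds, we can choose $K$ with $P[r_K]\le\epsilon$ and $\limsup_n\Pr(P_n[r_K]>\epsilon\eta)\le\eta$.
    Markov's inequality, conditional on the fit, gives
    \[
        \Pr(I[r_K]>\epsilon)\le\eta+\Pr(P_n[r_K]>\epsilon\eta).
    \]
    Applying the previous paragraph to $g=\min\{h,K\}$, we obtain
    \[
        \limsup_{n,m\to\infty}\,\Pr\big(|I[h]-P[h]|>2\epsilon\big)\le2\eta.
    \]
    As $\epsilon$ and $\eta$ are arbitrary, \eqref{eq:goal} follows.
\end{proof}

\textbf{Remark.}
The threshold used in Proposition~\ref{prop:error} is itself a draw.
Hence the theorem also holds when $s$ in \eqref{eq:estimators} ranges only over $y_1,\dots,y_m$, as in the grid search of \cite{jesson22} run on the Monte Carlo sample.

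\textbf{Remark.}
The step-function lemma of \cite{jesson22} is a by-product, so it does not matter whether $\muu$ is defined over all weights or over steps.
By \eqref{eq:root} and the identity in Lemma~\ref{lem:compare}, the weight $H(y-\muu)$ attains the supremum in \eqref{eq:bounds}.
If $\muu\notin\Ycal$, let $s\in\Ycal\cap[\muu,\infty)$ tend to the infimum of that set.
Then $H(y-s)\to H(y-\muu)$ at all but at most one point of $\Ycal$, and the values of $R$ converge by dominated convergence.

\section{Necessity of the tail condition}
\label{app:necessary}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
    We always have
    \[
        a\big(I[h]-P[h]\big)\le\Lambda^2\,|\muu_{n,m}-\muu|+|\mut_n-\mut|.
    \]
    This follows from Proposition~\ref{prop:error} when $I[h]>0$, and the left side is negative when $I[h]=0$.
    For fixed $n$, the strong law of large numbers gives $I[h]\to P_n[h]\in[0,\infty]$ almost surely as $m\to\infty$.
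    By Fatou's lemma, for every $\epsilon>0$,
    \[
        \Pr\big(P_n[h]>P[h]+\epsilon\big)\le\liminf_{m\to\infty}\Pr\big(I[h]>P[h]+\epsilon\big).
    \]
    Since $a>0$, the right side tends to zero as $n\to\infty$, by the first display, \eqref{eq:iterated}, and (A2).
    Thus $(P_n[h]-P[h])_+\pto0$.

    With $r_K$ and $\delta_n$ as in Appendix~\ref{app:theorem}, the first inequality in \eqref{eq:bounded} gives
    \[
        P_n[r_K]=P_n[h]-P_n[\min\{h,K\}]\le P[r_K]+\big(P_n[h]-P[h]\big)_++K\delta_n.
    \]
    For fixed $K$, the last two terms tend to zero in probability, and $P[r_K]\to0$ as $K\to\infty$.
    Hence, for each $\epsilon>0$ and all sufficiently large $L$, $\Pr(P_n[(y-L)_+]>\epsilon)\to0$.
    The lower bound gives the same for $(-y-L)_+$ by reflection.
    For $L\ge0$ these two functions sum to $(|y|-L)_+$, which proves \eqref{eq:tail}.
\end{proof}

\end{document}
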